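# Exact Recovery of Arbitrary Square Dictionaries in Polynomial Time: Heavy-Tailed Priors That Attain the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider noiseless dictionary learning, $Y=AX$, where $A$ is an arbitrary invertible $N\times N$ matrix and $X$ is an $N\times L$ matrix with iid entries, each nonzero with a fixed probability $\rho$. Parameter counting requires about $N/(1-\rho)$ samples, whereas existing polynomial-time guarantees at this sparsity use at least order $N^2$. We treat known symmetric priors whose nonzero part has a density and a power-law tail of index between 2 and 4. For these we give a message-passing algorithm, polynomial-time in real arithmetic, that recovers both factors exactly with high probability whenever $\lim L/N>1/(1-\rho^*)$. Here $\rho^*\in[\rho,1)$ is an explicit functional of the scalar minimum mean-squared error. For every $\rho$ there are such priors with $\rho^*=\rho$, and for them the algorithm attains the information-theoretic limit. For any fixed admissible law of the nonzero entries and small $\rho$, it needs $N+O(K\log(N/K))$ samples, where $K=\rho N$. The analysis also gives an exact-recovery guarantee for light-tailed priors, including Bernoulli-Gaussian, when a noisy copy of the dictionary is available.

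## I. Introduction

This paper concerns the following bilinear inference problem: recover an invertible matrix $A\in\mathbb R^{N\times N}$ and a matrix $X\in\mathbb R^{N\times L}$ from $Y=AX$. Nothing else is assumed about $A$. The entries of $X$ are iid with a known prior
$$p=(1-\rho)\,\delta_0+\rho\,p_1,\qquad 0<\rho<1. \tag{1}$$
We work in the large-system limit, where $p$ is fixed and $N/L\to\gamma>0$. The problem has three familiar readings.

1. *Dictionary learning:* each column of $Y$ combines about $K=\rho N$ columns of $A$.
2. *Blind source separation:* $N$ independent sources are observed $L$ times through an unknown mixing matrix.
3. *Sparse bases:* one is given the row space of $X$ and must find its sparse basis.

Parker, Schniter, and Cevher [1] proposed the BiG-AMP algorithm for bilinear problems in this limit, and their experiments include noiseless square dictionaries. Their motivation was the linear case, where approximate message passing (AMP) is efficient and is tracked by a scalar state evolution. Replica calculations [2]–[4] suggested that $O(N)$ samples determine the dictionary, with the limit given by the *counting bound* $\gamma<1-\rho$. The approximations behind this theory were later argued to be inexact when $N$ and $L$ are proportional [5]. This leaves the question of whether an efficient algorithm can reach the counting bound at linear sparsity.

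We show that it can for suitable priors. For symmetric priors with a power-law tail of index $\alpha\in(2,4)$, we prove exact recovery whenever $\gamma<1-\rho^*$. The number $\rho^*$ comes from a scalar state evolution, and for every $\rho$ there are priors in this class with $\rho^*=\rho$. The algorithm is not BiG-AMP itself. It passes messages for one row of $X$ at a time and uses only the row space of $Y$, which is why $A$ may be arbitrary.

We next review earlier work. Spielman, Wang, and Wright [6] recover arbitrary square dictionaries when $K=O(\sqrt N)$, and the sample size for their approach was later reduced to $O(N\log N)$ [7]. At linear or nearly linear sparsity, the published guarantees that we know of use at least order $N^2$ samples [8]. Low-degree lower bounds indicate a barrier near $N^2$ for light-tailed source separation [9] and for a planted sparse vector [10]. Linear sample sizes are known under other structural assumptions, such as one discrete vector planted in a Gaussian subspace [11] or several observation environments [12]. Heavy-tailed source separation with polynomially many samples is treated in [13]. Gribonval, Cevher, and Davies [14] linked an infinite fourth moment to compressibility.

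Several ingredients are borrowed. The iteration is a robust form of orthogonal or vector AMP, and its Gaussian analysis follows the conditioning method of [15]. Universality is transferred through first-order methods, as in [16]. The final linear program is in the spirit of [6], [17]. Starting from columns of $Y$ was suggested in [1], [6], and grouping columns by inner products appears in [18]. The derivative correction in Sec. IV-C is modeled on FastICA [19].

Section II states the results. Section III shows how a weak hint about one atom leads to exact recovery of its row. Section IV constructs the hints from the data, Sec. V evaluates the threshold, and Sec. VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm, and $|||W|||=\max_{\|w\|=1}\|W^\top w\|_1$. The vector $e_n$ is the $n$th unit vector, and $w_{-n}$ is $w$ without entry $n$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $a\lesssim b$ for $a\le b\log^C N$, and $a\asymp b$ for equality up to constant factors.

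## II. Problem Formulation and Results

### A. Priors and the threshold

We call the prior (1) *sparse* if $p_1$ is a symmetric density and $\mathsf x\sim p$ has unit variance. We call it *heavy-tailed* if, for some $\alpha\in(2,4)$,
$$\Pr\{|\mathsf x|>t\}\asymp t^{-\alpha}\qquad(t\ge1). \tag{2}$$
Bernoulli-Student and Bernoulli-Pareto priors with such an index are examples.

With $\mathsf g\sim\mathcal N(0,1)$ independent of $\mathsf x$, define
$$\mathcal E(\tau)=\mathrm E\big(\mathsf x-\mathrm E[\mathsf x\mid \mathsf x+\tau\mathsf g]\big)^2,\qquad
\phi(\tau)=\frac{\mathcal E(\tau)}{\tau^2(1-\mathcal E(\tau))},\qquad
\rho^*=\sup_{\tau>0}\phi(\tau). \tag{3}$$

*Recovery* means exact recovery of $(A,X)$ up to permutation and scaling of the atoms. Observations are exact reals. *Polynomial time* means polynomially many real operations, evaluations of fixed scalar functions, and linear or convex quadratic programs of polynomial size. The algorithm and its exponent may depend on $p$ and $\gamma$.

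### B. Main results

**Theorem 1.** *Let $p$ be sparse and heavy-tailed, and let $\gamma<1-\rho^*$. There is a randomized polynomial-time algorithm that, with probability $1-o(1)$, recovers $(A,X)$ from $Y=AX$ for every invertible $A$.*

**Theorem 2.** *Let all priors below be sparse.*

*(a) If $p$ is heavy-tailed, then $\rho\le\rho^*<1$.*

*(b) For every $\rho\in(0,1)$ and $\alpha\in(2,4)$, some heavy-tailed prior has $\rho^*=\rho$. The Bernoulli-Pareto prior has this property for all $\rho\ge\rho_0(\alpha)$, where $\rho_0(\alpha)<1$.*

*(c) If $p_1$ is heavy-tailed and fixed up to scale, then $\rho^*\le C\rho\log(2/\rho)$, with $C$ independent of $\rho$.*

*(d) If $\mathrm E\,\mathsf x^4<\infty$, then $\rho^*=1$.*

For the priors in (b), the next statement shows that Theorem 1 is optimal.

**Proposition 1.** *Let $p$ be sparse and $\gamma>1-\rho$. If $A$ is independent of $X$ and has a density, then every estimator recovers $(A,X)$ with probability $o(1)$.*

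*Proof.* With probability $1-o(1)$, the first row $x$ of $X$ has fewer than $N-1$ zeros. Condition on its zero set and on the other rows. Choose $\omega\ne0$ with $\omega_1=0$ such that $X^\top\omega$ vanishes on that set. The maps
$$(A,x)\mapsto\big(A(I-te_1\omega^\top),\;x+tX^\top\omega\big),\qquad t\in\mathbb R,$$
preserve $Y$. They also preserve Lebesgue measure on $A$ and the nonzero entries of $x$. Distinct $t$ give inequivalent dictionaries, so the success set of an estimator meets each orbit at most once. By Fubini's theorem it is null. ∎

With side information, no tail condition is needed. For orthogonal $A$, the following is the blind-calibration model of [3].

**Theorem 3.** *Let $p$ be sparse and $\gamma<1$. Suppose that $A(I+\sqrt{\nu/N}\,W)$ is also observed, where $\nu>0$ is a known constant and $W$ is an independent standard Gaussian matrix. If*
$$\sup\big\{\phi(\tau):\ \tau^2\le(\gamma+\nu)/(1-\gamma)\big\}<1-\gamma,$$
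*then, with probability $1-o(1)$, a polynomial-time algorithm recovers $(A,X)$ for every invertible $A$.*

### C. Results used from the literature

We use the standard moment and concentration inequalities of [20], and the following facts.

**(F1)** [21] Let a $k\times l$ matrix, with $l\ge(1+c)k$, have iid entries satisfying $\sup_a\Pr\{|\text{entry}-a|\le c\}\le1-c$. For large $l$, its least singular value is at least $c'\sqrt l$ with probability at least $1-e^{-c'l}$, where $c'$ depends only on $c$.

**(F2)** [22] An $N\times L$ matrix with independent symmetric entries, of variance at most one and bounded by $\log N$, has norm at most $C\sqrt L$ with probability $1-o(1)$.

**(F3)** [16, Thm. 2.2] Consider a fixed number of steps
$$z^t=d^{-1/2}M\,F_t(z^0,\dots,z^{t-1})+G_t(z^0,\dots,z^{t-1})$$
in $\mathbb R^d$. Here $M$ is symmetric with independent centered entries on and above the diagonal, and $F_t,G_t$ act coordinatewise, possibly differently in each coordinate. Suppose that their Lipschitz constants and values at zero, $\|z^0\|_\infty$, and the sub-Gaussian norms of the entries are polylogarithmic in $d$. Then replacing $M$ by another such matrix with the same variances changes the empirical average of pseudo-Lipschitz test functions (with polylogarithmic constants) by $o(1)$ in probability.

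**(F4)** [23] A product measure $Q$ on $d$ coordinates can be coupled with any $Q'$ so that the expected Hamming distance is at most $\sqrt{d\,D(Q'\|Q)/2}$. In particular, if a set has $Q$-probability at least $1/2$, its Hamming neighborhood of radius $d^{2/3}$ has probability at least $1-e^{-cd^{1/3}}$.

**(F5)** [24] For a sparse prior, $\mathcal E(\tau)/\tau^2\to\rho$ as $\tau\to0$. Hence $\phi(\tau)\to\rho$.

Every step of our algorithm is equivariant under left multiplication of the data by an invertible matrix. **In the remaining proofs we therefore take $A=I$, so that $Y=X$.**

## III. Row-Wise Message Passing

In this section $p$ is sparse, and $\tau_0$ is a constant with
$$\sup_{\tau\le\tau_0}\phi(\tau)<1-\gamma. \tag{4}$$
By (F5), this implies $\gamma<1-\rho$.

### A. State evolution

For $\mathsf r=\mathsf x+\tau_t\mathsf g$, we choose a function $f_t$ and define $\tau_{t+1}$ so that
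$$\mathrm E[\mathsf x f_t(\mathsf r)]=1,\qquad \mathrm E[\mathsf g f_t(\mathsf r)]=0,\qquad
\tau_{t+1}^2=\frac{\gamma}{1-\gamma}\,\mathrm E\big(f_t(\mathsf r)-\mathsf x\big)^2. \tag{5}$$
Write $\mathcal E=\mathcal E(\tau_t)$. Direct calculation shows that the function
$$\frac{\mathrm E[\mathsf x\mid\mathsf r]-\mathcal E\,\mathsf r/\tau_t^2}{1-\mathcal E-\mathcal E/\tau_t^2}$$
meets both constraints and gives
$$\tau_{t+1}^2=\frac{\gamma}{1-\gamma}\cdot\frac{\phi(\tau_t)}{1-\phi(\tau_t)}\;\tau_t^2. \tag{6}$$
By (4), the factor multiplying $\tau_t^2$ is uniformly below one.

Smooth compactly supported functions are dense in $L^2$, and remain dense under two continuous linear constraints. We can therefore fix such functions $f_t$ satisfying (5) with $\tau_t\downarrow0$.

### B. The iteration

Let $\ell_H$ be the Huber loss, equal to $s^2/2$ for $|s|\le H$ and to $H|s|-H^2/2$ otherwise. Define
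$$\Pi_H(b,u)=Y^\top\hat w,\qquad \hat w\in\arg\min_w\ \sum_l\ell_H\big(b_l-(Y^\top w)_l\big)-L\,u^\top w. \tag{7}$$
For $u=0$ this is a robust projection of $b$ onto the row space.

The input is a hint $u\in\mathbb R^N$ and a level $\nu$ such that $\sigma^2:=\tau_0^2-(\gamma+\nu)/(1-\gamma)\ge0$. Draw $g'\sim\mathcal N(0,I_L)$ and compute
$$\begin{aligned}
z^0&=\Pi_{H_0}(0,u), & r^0&=z^0+\sigma g',\\
z^{t+1}&=\Pi_{H_{t+1}}\big(f_t(r^t),0\big), & r^{t+1}&=\frac{z^{t+1}-\gamma f_t(r^t)}{1-\gamma}\qquad(t<T).
\end{aligned} \tag{8}$$
Then put $r=r^T$ and $\mathcal I=\{l:|r_l|\le\sqrt{\tau_T}\}$, and return a solution of
$$\min\ \|z_{\mathcal I}\|_1\quad\text{over } z \text{ in the row space of } Y \text{ with } \operatorname{sign}(r)^\top z=1. \tag{9}$$

**Proposition 2.** *Fix $\nu_0>0$. There are constants $T,H_0,\dots,H_T$ and an event $\mathcal R$ of probability $1-o(1)$, depending only on $X$, with the following property. Fix $n$ and $\nu\ge\nu_0$ with $\sigma^2\ge0$, and let $g\sim\mathcal N(0,I_N)$ be independent of $(X,g')$. Then w.o.p., uniformly in $n$ and $\nu$, either $\mathcal R$ fails or (8)–(9) return a nonzero multiple of row $n$ of $X$ for every $u$ with*
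$$\big\|u-e_n-\sqrt{\nu/N}\,g\big\|\le1/\log N. \tag{10}$$

A limit theorem for AMP gives failure probability $o(1)$ for one row, which is too weak for $N$ rows. We will show that (8) is insensitive to truncating $X$ and to replacing $L^{2/3}$ of its columns. Fact (F4) then makes the failure probability negligible.

### C. Regularity of the coefficient matrix

Let $\bar X$ be $X$ with all entries of magnitude above $\log N$ set to zero. The event $\mathcal R$ is the conclusion of the next lemma.

**Lemma 1.** *With probability $1-o(1)$, the following hold.*

*(i) The singular values of $\bar X$ lie in $[c\sqrt L,C\sqrt L]$, and $|||X-\bar X|||=o(L)$.*

*(ii) Let $W$ be $X$, or the matrix obtained by deleting any one row of $X$ and keeping only the columns where that row vanishes. For every unit $w$, at least $cL$ entries of $W^\top w$ have magnitude at least $c$.*

*Proof.* The singular values are controlled by (F1) and (F2). Symmetrization and contraction give
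$$\mathrm E\,|||X-\bar X|||\le C\big(L+\sqrt{NL}\big)\,\mathrm E[\mathsf x^2;|\mathsf x|>\log N]^{1/2}=o(L),$$
and Markov's inequality proves (i).

For (ii), condition on the deleted row, if there is one. Then $W$ has iid entries and, w.o.p., at least $(1+c)N$ columns, because $\gamma<1-\rho$. For small $\epsilon$, (F1) survives a union bound over all deletions of $\epsilon L$ further columns. So removing the $\epsilon L$ largest entries of $W^\top w$ leaves a vector of norm at least $c\sqrt L$. Each removed entry therefore has magnitude at least $c$. ∎

By (i) and the Cauchy–Schwarz inequality, every set $S$ of columns satisfies
$$\|(X^\top w)_S\|_1\le\big(C\sqrt{|S|L}+o(L)\big)\|w\|. \tag{11}$$

### D. A reference trajectory

Fix $g$ with $\|g\|_\infty\le\log N$ and $\big|\|g\|^2/N-1\big|\le N^{-1/3}$, which holds w.o.p. Consider a matrix $\tilde X$ with $n$th row $\tilde x$ and remaining rows $\tilde X'$, together with a vector $\tilde g'$. Let $P$ project onto the row space of $\tilde X'$. Define
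$$k=L\,\tilde X'^\top(\tilde X'\tilde X'^\top)^{-1}\sqrt{\nu/N}\,g_{-n},\qquad
\xi^{-1}=-\tilde x,\qquad \zeta^{t}=\frac{(P-\gamma I)\,\xi^{t-1}}{1-\gamma},$$
$$\begin{aligned}
\tilde z^0&=\tilde x+\zeta^0+k, & \tilde r^0&=\tilde z^0+\sigma\tilde g', & \xi^t&=f_t(\tilde r^t)-\tilde x,\\
\tilde z^{t+1}&=\tilde x+P\xi^t, & \tilde r^{t+1}&=\tilde x+\zeta^{t+1}.
\end{aligned}$$
Each $\tilde z^t$ lies in the row space of $\tilde X$, and $\tilde r^{t+1}$ is related to $\tilde z^{t+1}$ as in (8). The corresponding inputs to (7) are
$$(\tilde b^0,\tilde u^0)=\big(0,\ e_n+\sqrt{\nu/N}\,g\big),\qquad(\tilde b^{t+1},\tilde u^{t+1})=\big(f_t(\tilde r^t),0\big).$$

**Lemma 2.** *Fix $T$ and take $(\tilde X,\tilde g')=(\bar X,g')$. With probability $1-o(1)$, uniformly in $n,\nu,g$, the following hold for $t\le T$.*

*(G1) The singular values of $\tilde X$ lie in $[c\sqrt L,C\sqrt L]$, and $\tilde g',\tilde z^t,\tilde b^t$ have norm at most $C\sqrt L$.*

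*(G2) $\|\tilde X(\tilde b^t-\tilde z^t)+L\tilde u^t\|=o(L)$.*

*(G3) $\big\|(|\tilde b^t-\tilde z^t|-H)_+\big\|\le(\omega(H)+o(1))\sqrt L$ for all $H$, where $\omega$ is deterministic and $\omega(H)\to0$ as $H\to\infty$.*

*(G4) $\|\tilde r^T-\tilde x\|\le2\tau_T\sqrt L$.*

*Proof.* Uniformity follows by considering arbitrary sequences of parameters, and we may assume that $\nu$ converges. Empirical laws below converge in probability in the Wasserstein distance $W_2$.

*Gaussian case.* First let $\tilde X'$ be standard Gaussian. Then $Pk=k$ and $\|k\|^2/L\to\nu/(1-\gamma)$. The direction of $k$ is uniform, and given $k$, the restriction of $P$ to $k^\perp$ is a uniformly random projection.

We claim that the empirical law of $(\tilde x,k,\tilde g',\zeta^0,\dots,\zeta^t)$ converges to that of $\mathsf x$ together with an independent centered Gaussian vector, in which $\tilde r^t-\tilde x$ has variance $\tau_t^2$. We use induction, starting from $t=-1$, where no $\zeta$ is present.

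By Gaussian integration by parts and (5), each of $\xi^{-1},\dots,\xi^t$ is uncorrelated in the limit with all the Gaussian coordinates. The space
$$\mathcal V=\operatorname{span}(k,\xi^{-1},\dots,\xi^{t-1},\zeta^0,\dots,\zeta^t)$$
is invariant under $P$. Given the trajectory so far, $P$ acts on $\mathcal V^\perp$ as a uniformly random projection of rank $N-O(1)$. We include in the induction that the listed vectors have a nonsingular limiting Gram matrix. Then
$$\xi^t=\sum_{s<t}a_s\xi^s+\xi^\perp+o(\sqrt L),\qquad\xi^\perp\perp\mathcal V,$$
with deterministic $a_s$.

Up to $o(\sqrt L)$, the vector $(P-\gamma I)\xi^\perp$ has length $\sqrt{\gamma(1-\gamma)}\,\|\xi^\perp\|$ and a uniform direction orthogonal to $\mathcal V$ and $\xi^\perp$. Thus, in the limit, $\zeta^{t+1}$ is $\sum_{s<t}a_s\zeta^{s+1}$ plus a new independent Gaussian.

This new component is nondegenerate. For $t=-1$ this holds because $\mathsf x\ne0$ with positive probability. For $t\ge0$, the limit of $\xi^t$ depends on the new component of $\zeta^t$, while the earlier $\xi^s$ do not. Nonsingularity therefore persists.

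Finally,
$$(P-\gamma I)^2=\gamma(1-\gamma)I+(1-2\gamma)(P-\gamma I),$$
and $\xi^t$ is uncorrelated with $\zeta^{t+1}$ in the limit. Hence $\zeta^{t+1}$ has variance $\gamma/(1-\gamma)$ times the second moment of $\xi^t$. For $t\ge0$ this is $\tau_{t+1}^2$. For $t=-1$, adding the variances of $\zeta^0$, $k$ and $\sigma\tilde g'$ gives $\tau_0^2$. The claim follows.

*Truncated case.* In both ensembles, the spectrum of $\tilde X'\tilde X'^\top/L$ lies in $[c,C]$ with probability $1-o(1)$. Replacing its inverse by a suitable fixed polynomial changes all vectors by at most $\epsilon\sqrt L$, for any prescribed $\epsilon$.

The resulting recursion has the form in (F3), with $M$ the symmetric matrix whose off-diagonal block is $\tilde X'$. We condition on $\tilde x$ and $\tilde g'$, and absorb them and $g$ into the coordinatewise maps. Their entries are at most $\log N$ with probability $1-o(1)$. Since the truncated variance tends to one, the limit law is the same as in the Gaussian case.

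*Consequences.* Properties (G1), (G3) and (G4) follow from Lemma 1(i) and the $W_2$ convergence. In (G2), all coordinates other than $n$ vanish identically. For coordinate $n$, we use $\tilde x^\top\tilde z^0/L\to1$ and
$$\tilde b^{t+1}-\tilde z^{t+1}=(1-\gamma)(\xi^t-\zeta^{t+1}).$$
Both vectors on the right are uncorrelated with $\tilde x$ in the limit, the first by (5). ∎

### E. Transfer to the observed matrix

The columns of $(\bar X,g')$ are independent, and (G1)–(G4) have probability at least $1/2$. By (F4), w.o.p. there is a pair $(\tilde X,\tilde g')$ that satisfies (G1)–(G4) and differs from $(\bar X,g')$ in at most $L^{2/3}$ columns. Also $\|g'\|\le2\sqrt L$ w.o.p. On $\mathcal R$, the Cauchy–Schwarz inequality then gives
$$|||X-\tilde X|||\le o(L)+L^{1/3}\big(\|\bar X\|+\|\tilde X\|\big)=o(L),\qquad\|g'-\tilde g'\|_1=o(L). \tag{12}$$

**Lemma 3.** *In this situation, for every $\epsilon\in(0,1)$ there are constants $H,\epsilon'>0$ such that, for large $N$,*
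$$\|b-\tilde b^t\|_1\le\epsilon'L,\quad\|u-\tilde u^t\|\le1/\log N\quad\Longrightarrow\quad\|\Pi_H(b,u)-\tilde z^t\|_1\le C\epsilon L.$$

*Proof.* Write $\tilde z^t=\tilde X^\top\tilde w$, where $\|\tilde w\|\le C$ by (G1). Let $\Phi$ be the objective in (7), and let $\tilde\Phi$ be its version for $(\tilde X,\tilde b^t,\tilde u^t)$. By (G1)–(G3),
$$\|\nabla\tilde\Phi(\tilde w)\|\le(C\omega(H)+o(1))L.$$

Let $\|\Delta\|=\epsilon$. By Lemma 1(ii) and (12), at least $cL$ entries of $\tilde X^\top\Delta$ have magnitude at least $c\epsilon$. At most $CL/H^2$ entries of $\tilde b^t-\tilde z^t$ have magnitude above $H/2$. For large $H$, therefore, $cL/2$ terms of the loss each exceed their tangent approximation by at least $c^2\epsilon^2/2$. Convexity of the other terms gives
$$\tilde\Phi(\tilde w+\Delta)-\tilde\Phi(\tilde w)\ge\big(c\epsilon^2-C\omega(H)\epsilon-o(1)\big)L.$$

On the same ball, $|\Phi-\tilde\Phi|\le(H\epsilon'+o(1))L$, since $\ell_H$ is $H$-Lipschitz. Choose $H$ large and then $\epsilon'$ small. The convex function $\Phi$ is then larger on the boundary than at the center, so its minimizers exist and lie in the ball. Now apply (11) and (12). ∎

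Each $f_t$ is Lipschitz. Choosing $H_T,\dots,H_0$ and the tolerances in backward order, Lemma 3 gives $\|r^T-\tilde r^T\|_1\le\tau_TL/2$. With $x$ denoting row $n$ of $X$, (G4) and (12) yield
$$\|r^T-x\|_1\le3\tau_TL. \tag{13}$$

### F. From approximate to exact recovery

*Proof of Proposition 2.* Let $Z$ be the zero set of $x$. By (13),
$$|\mathcal I\triangle Z|\le3\sqrt{\tau_T}\,L+\#\{l:0<|x_l|\le2\sqrt{\tau_T}\}.$$
For large $T$, this is w.o.p. an arbitrarily small multiple of $L$. Lemma 1(ii) also gives
$$\operatorname{sign}(r)^\top x\ge\|x\|_1-2\|r-x\|_1\ge cL.$$
So a multiple $z^*$ of $x$ is feasible in (9).

Any other feasible point is $z^*+h$, where $h=X^\top w$ and $\operatorname{sign}(r)^\top h=0$. With (11), this constraint implies $|w_n|\le C\|w_{-n}\|$. By Lemma 1(ii) and (11),
$$\begin{aligned}
\|(z^*+h)_{\mathcal I}\|_1-\|z^*_{\mathcal I}\|_1&\ge\|h_Z\|_1-\|h_{\mathcal I\triangle Z}\|_1\\
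&\ge\Big(c-C\sqrt{|\mathcal I\triangle Z|/L}-o(1)\Big)L\,\|w_{-n}\|.
\end{aligned}$$
These constants do not depend on $T$. For large $T$, therefore, $z^*$ is the unique solution. ∎

*Proof of Theorem 3.* Take $\tau_0^2=(\gamma+\nu)/(1-\gamma)$, and use the $N$ columns of the side information as hints. Proposition 2 and a union bound give all rows of $X$. A linear solve then gives $A$. ∎

Without side information we will try many hints, so we need a test for correct outputs.

**Lemma 4.** *For small $\epsilon_1>0$, w.o.p. the nonzero vectors in the row space with at least $(1-\rho-\epsilon_1)L$ zeros are exactly the nonzero multiples of the rows of $X$.*

*Proof.* Choose a constant $j_0$ with $(1-\rho)^{j_0}<\epsilon_1/2$. By Hoeffding's inequality, w.o.p.:

- every row has the stated number of zeros;
- any two rows have at most $((1-\rho)^2+\epsilon_1)L$ common zeros;
- any $j_0$ rows have at most $\epsilon_1L$ common zeros.

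Since $p_1$ is a density, almost surely the rank of every submatrix equals the size of a maximum matching in its support.

Let $Z$ be a set of at least $(1-\rho-\epsilon_1)L$ columns, and take a minimal dependent set of $j$ rows of $X_Z$. By Hall's theorem, their supports meet at most $j-1$ columns of $Z$. They thus have at least $|Z|-j+1$ common zeros. The bound for pairs excludes $2\le j\le j_0$. The bound for $j_0$ rows excludes $j>j_0$, since $|Z|-N>\epsilon_1L$.

Every minimal dependent set is therefore a single zero row, and there is at most one such row. So the left kernel of $X_Z$ is trivial or is spanned by some $e_n$. ∎

## IV. Initialization

Now assume the hypotheses of Theorem 1. Fix $\gamma'\in(\gamma,1-\rho^*)$ and reserve a *main block* of $L'=\lfloor N/\gamma'\rfloor$ columns, on which Sec. III will be run. At least $3\eta N$ columns remain, for some $\eta>0$. They are divided into fresh batches, each used once.

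In this section $y\in\mathbb R^N$ denotes a fresh column, and the target row $n$ is fixed. Put
$$\vartheta=\alpha/4,\qquad\kappa=\min(\alpha-2,\ 2-\alpha/2),$$
so that
$$\alpha/2-1+\kappa/2\le\vartheta\le1-\kappa/2. \tag{14}$$
Let $\epsilon>0$ be sufficiently small in terms of $\alpha$, and let $q$ be a sufficiently large odd constant.

The idea is as follows. Averaging the columns with $y_n\ge B$ estimates the atom with a noise-to-signal ratio of about $B^{\alpha/2-1}$. Since $\alpha<4$, this estimate detects coefficients much smaller than $B$, and the step can be repeated.

We use one tail estimate throughout. For a matrix $M$ with columns $M_k$ and any $j\ge4$,
$$\Pr\{\|My\|>t\}\le C_j\Big[\sum_k(\|M_k\|/t)^\alpha+(\|M\|_F/t)^j\Big]. \tag{15}$$
To prove it, truncate $y_k$ at $t/\|M_k\|$ and apply Rosenthal's inequality in Euclidean space, using $\mathrm E[|\mathsf x|^j;|\mathsf x|\le s]\le C_js^{j-\alpha}$. In particular, for unit $a$ and any event $E$,
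$$\Pr\{\|My\|>t\}\le C(\|M\|_F/t)^\alpha,\qquad\mathrm E[|a^\top y|;E]\le C\Pr(E)^{1-1/\alpha}. \tag{16}$$

### A. Whitening

For a set $\mathcal D$ of at most $q$ columns of the main block, let $Y_0$ be the main block without those columns, and put $G=(Y_0Y_0^\top/L')^{-1}$.

**Lemma 5.** *There is a constant $\Lambda\ge1$ such that, with probability $1-O(N^{-10})$, some choice of $\mathcal D$ gives*
$$\|G\|\le\Lambda,\qquad G_{nn}\ge\tfrac12,\qquad\|(Ge_n)_{-n}\|_\alpha\le N^{1/\alpha-1/2+2\epsilon}. \tag{17}$$

*Proof.* Let $\mathcal D$ contain the columns where row $n$ exceeds $N^{1/\alpha+\epsilon}$ in magnitude. Then $\Pr\{|\mathcal D|>q\}\le(CN^{-\alpha\epsilon})^q$. The norm bound follows from (F1) and a union bound over $\mathcal D$.

Condition on $\mathcal D$ and on the other rows $X'$ of $Y_0$. The $n$th row $x$ of $Y_0$ has iid symmetric entries bounded by $N^{1/\alpha+\epsilon}$, with $\alpha$th absolute moment $O(\log N)$. Bernstein's inequality gives $G_{nn}\ge L'/\|x\|^2\ge1/2$ w.o.p.

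Next, $(Ge_n)_{-n}=-G_{nn}Mx$, where $M=(X'X'^\top)^{-1}X'$ has norm at most $C/\sqrt N$ w.o.p. Rosenthal's inequality gives $\mathrm E\|Mx\|_\alpha\lesssim N^{1/\alpha-1/2}$. Talagrand's convex concentration inequality bounds the deviation by $N^{1/\alpha+\epsilon-1/2}\log N$ w.o.p. ∎

Condition on such a $G$, and define $\chi=\{y:y^\top Gy\le2\Lambda N\}$. Since $\mathsf x^2$ has a moment of order above one,
$$\Pr(\chi^c)\le\Pr\{\|y\|^2>2N\}\le N^{-c}.$$
For a function $f$, write $\mu_f=\mathrm E[yf(y)]$.

### B. Detecting very large coefficients

Call a set $F\subset\chi$ a *$B$-detector* if
$$\Pr\{y\in F,\ y_n\ge B\}\gtrsim B^{-\alpha},\qquad\Pr\{y\in F,\ y_n<B\}\le B^{-2\alpha+\kappa}.$$
Set $B_0=N^{1/2-1/\alpha+3\epsilon}$. For $N^c\le B\le B_0$, the following condition is sufficient.

> $(\ast)$ Outside a set of probability $o(B^{-2\alpha+\kappa})$, every $y\in F$ has $(Gy)_n\ge2\Lambda B$, and every $y\in\chi$ with $(Gy)_n\ge B\log^CN$ lies in $F$.

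To see this, write $(Gy)_n=G_{nn}y_n+\zeta$. By (15) and (17),
$$\Pr\{|\zeta|\ge B\}\le CB_0^{-\alpha}N^{5\alpha\epsilon}B^{-\alpha}+CB^{-8}=o(B^{-2\alpha+\kappa}),$$
which bounds the false alarms. For the detection probability, restrict $y_n$ to an interval $[t,C't]$ with $t=4B\log^CN=o(\sqrt N)$. This has probability $\gtrsim B^{-\alpha}$ by (2). Conditionally, $|\zeta|<B$ and $y\in\chi$ with probability $1-o(1)$.

*The first detector.* A batch of order $N$ columns contains, w.o.p., $q$ columns whose $n$th entry lies in $[N^{1/\alpha-\epsilon},C'N^{1/\alpha-\epsilon}]$. Let $y^1,\dots,y^q$ be the first such columns, and put
$$F=\big\{y\in\chi:\ \operatorname{median}_i\,(y^i)^\top Gy\ge N^{1/2+2\epsilon}\log N\big\}. \tag{18}$$
For fixed $y\in\chi$, the errors $(y^i)^\top Gy-y^i_n(Gy)_n$ are independent and centered, with variance at most $CN$. The probability that half of them exceed $N^{1/2+\epsilon}$ in magnitude is at most $2^q(CN^{-2\epsilon})^{q/2}\le N^{-20}$.

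By Markov's inequality, with probability $1-N^{-10}$ the set of $y$ for which this happens has probability at most $N^{-10}$. Hence $(\ast)$ holds with $B=B_0$.

*Lowering the level.* Let $F$ be a $B$-detector, and put $B'=B^\vartheta$. Split a fresh batch of order $N$ columns into about $\log^2N$ equal groups. Let $v_i$ be the average of $y1_F(y)$ over group $i$, and put
$$F'=\big\{y\in\chi:\ \operatorname{median}_i\,v_i^\top Gy\ge B^{1-\alpha}B'\log N\big\}. \tag{19}$$

**Lemma 6.** *We have $\mu_{1_F}=m(e_n+b)$, where $B^{1-\alpha}\lesssim m\le CB^{1-\alpha}$ and $\|b\|\lesssim1/B$. Moreover, $F'$ is w.o.p. a $B'$-detector.*

*Proof.* By (16) and $\kappa\le\alpha-2$, the false alarms contribute a vector of norm at most $CB^{-\alpha}$ to $\mu_{1_F}$. On $\{y_n\ge B\}$, condition on $y_n$ and use its independence from $y_{-n}$. The contribution outside coordinate $n$ then has norm at most $\Pr\{y_n\ge B\}\le CB^{-\alpha}$. Together with (2) and the detection probability, this proves the first assertion.

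For fixed $y\in\chi$, the variable $v_i^\top Gy/m$ has mean $(Gy)_n+b^\top Gy$. Splitting the summands in the same way, its variance is
$$\lesssim\frac{B^\alpha}{N}(Gy)_n^2+B^{\alpha-2}+\|My\|^2, \tag{20}$$
where
$$M^\top M=\frac{B^{2\alpha-2}}N\,G\,\mathrm E[y'y'^\top;\ y'\in F,\ y_n'<B]\,G.$$
Since $F\subset\chi$, we have $\|M\|_F\le CB^{-1+\kappa/2}\le C/B'$.

By (16), outside a set of probability $o(B'^{-2\alpha+\kappa})$, we have both $|b^\top Gy|\le B'$ and $\|My\|\le B'/\log^CN$, for any prescribed $C$. Also $B^\alpha\le N^{1-c}$, and $B^{\alpha-2}\le N^{-c}B'^2$ by (14). For these $y$, the standard deviation is therefore $o(|(Gy)_n|+B')$.

The inequalities of Chebyshev and Hoeffding now give
$$\big|\operatorname{median}_i v_i^\top Gy/m-(Gy)_n\big|\le\tfrac12|(Gy)_n|+2B'$$
with probability $1-e^{-c\log^2N}$. Markov's inequality over the batch shows that $(\ast)$ holds w.o.p. at level $B'$. ∎

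After a constant number of steps, using at most $\eta N$ columns, we obtain a $B_1$-detector with $B_1=N^\beta$. The constant $\beta>0$ can be made as small as we wish.

### C. Reaching a constant level

Put $\delta=B_1^{-1/2}$. Call $f$ a *$B$-weight* if $|f|\le2$, $f$ vanishes outside $\chi$, and
$$\mu_f=m(e_n+b),\qquad m\ge B^{1-\alpha-\kappa/16},\qquad\mathrm Ef^2\le B^{-\alpha+\kappa/16},\qquad\|b\|\le\delta.$$
By Lemma 6, the indicator of a $B_1$-detector is a $B_1$-weight.

Fix a smooth, odd, nondecreasing function $h$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Given a $B$-weight $f$, take three fresh batches of $J=\lceil NB^{-\kappa/2}\rceil$ columns. Let $v,v'$ be the averages of $yf(y)$ over the first two, and set
$$w=\frac{Gv}{\sqrt{v^\top Gv'}},\qquad s=\frac{w^\top y}{B},\qquad f^+(y)=1_\chi(y)\big(h(s)-\lambda\sin s\big). \tag{21}$$
Here $\lambda$ is the ratio of the averages of $h'(s)$ and $\cos s$ over the third batch.

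**Lemma 7.** *If $\beta$ is small enough, there is a constant $B_{\min}$ such that, for $B_{\min}\le B\le B_1$, the function $f^+$ is w.o.p. a $(B/2)$-weight.*

*Proof.* Several errors below have the form $O(B_1^CN^{-c})$, with exponents depending only on $\alpha$. We choose $\beta$ so that these are $o(\delta)$ and $J\ge N^{0.9}$.

*The vector $w$.* Let $d=v-\mu_f$. The summands $G^{1/2}yf(y)$ have norm at most $C\sqrt N$ and bounded covariance. The inequalities of Bernstein and Bousquet give, w.o.p. for each fixed $a$,
$$|a^\top Gd|\le N^{-1/3}\|G^{1/2}a\|,\qquad\|G^{1/2}d\|\le C\sqrt{N\,\mathrm Ef^2/J}+N^{-1/3}.$$
Applying these bounds also to $v'$, conditionally on $v$, gives $v^\top Gv'=m^2(G_{nn}+o(1))$. Moreover, $\|Gd\|_\alpha\le\|Gd\|_\infty^{1-2/\alpha}\|Gd\|^{2/\alpha}$. With (14) and (17), we obtain
$$\tfrac12\le w_n\le2\Lambda,\qquad\|w_{-n}\|_\alpha\le C\delta,\qquad\|w\|\le CB^{\alpha/2-1+11\kappa/32}\le B^\vartheta.$$

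By (15), $\Pr\{|s|>1\}\le CB^{-\alpha}$. Also $\mathrm E\cos s\ge1/2$. Writing $\psi=h-\lambda\sin$, Hoeffding's inequality gives w.o.p.
$$|\lambda|\le CB^{-\alpha},\qquad|\mathrm E\psi'(s)|\le CN^{-1/3}.$$
Hence $|f^+|\le2$ and $\mathrm E(f^+)^2\le CB^{-\alpha}$. Omitting the factor $1_\chi$ changes $\mu_{f^+}$ by at most $N^{-c}$ in norm.

*Coordinate $n$.* The function $a\mapsto\mathrm Eh(a+s-w_ny_n/B)$ is odd and nondecreasing. By Chebyshev's inequality it is at least $1/2$ for $a\ge3$. Thus
$$\mathrm E[y_n\psi(s)]\ge\tfrac12\,\mathrm E[|\mathsf x|;|\mathsf x|\ge6B]-|\lambda|\ge cB^{1-\alpha}.$$

*The other coordinates.* For $k\ne n$, put $a_k=w_k/B$ and $\Psi_k(a)=\mathrm E\psi(a+s-a_ky_k)$. This function is odd and has bounded first and third derivatives. Therefore
$$|\Psi_k(a)-a\Psi_k'(0)|\le C\min(|a|,|a|^3),\qquad|\Psi'_k(a)-\Psi'_k(0)|\le Ca^2.$$
Since $\mathrm E\psi'(s)=\mathrm E\Psi_k'(a_ky_k)$, condition (2) gives
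$$\big|\mathrm E[y_k\psi(s)]-a_k\,\mathrm E\psi'(s)\big|\le C|a_k|^{\alpha-1}.$$
Because $2\alpha-2\ge\alpha$, these errors have total Euclidean norm at most $C(\delta/B)^{\alpha-1}$. The new vector $b$ therefore has norm at most $C\delta^{\alpha-1}+O(B_1^CN^{-c})\le\delta$.

For large $B_{\min}$, the slack $B^{\kappa/16}$ absorbs the constants in the other two conditions. ∎

We halve $B$ until it falls below a large constant $B_2$. This takes $O(\log N)$ rounds and at most $CNB_2^{-\kappa/2}\le\eta N$ columns. The result is a function $f$ with
$$|f|\le2,\qquad\mu_f=m(e_n+b),\qquad c\le m\le C,\qquad\|b\|\le N^{-c}. \tag{22}$$

### D. Decoupling from the main block

The function $f$ depends on the main block through $G$, whereas Proposition 2 needs a hint whose noise is independent of that block. A separate whitening block would cost $N$ extra samples and lose the counting bound. The next lemma makes it unnecessary.

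**Lemma 8.** *Let $f$ be any fixed function with $|f|\le2$ and $\mathrm Ef^2\ge c$. Let $v$ be the average of $yf(y)$ over $J\asymp N$ fresh columns. Then $v$ can be coupled with $g\sim\mathcal N(0,I_N)$ so that*
$$\mathrm E\big\|v-\mu_f-\sqrt{\mathrm Ef^2/J}\;g\big\|^2\le CN^{-c_0},$$
*where $c_0>0$ depends only on $\alpha$.*

*Proof.* Round $f$ to a multiple $\hat f$ of $1/N$. This changes the centered average by $O(1/N)$ in $L^2$.

The mutual information between $y$ and $\hat f(y)$ is at most $\log(4N+1)$. Apply (F4) conditionally on $\hat f(y)$. This gives a copy $\tilde y$ of $y$ that is independent of $\hat f(y)$ and differs from $y$ in at most $C\sqrt{N\log N}$ coordinates on average. Since $p$ has a moment of order above two, Hölder's inequality gives $\mathrm E\|y-\tilde y\|^2\le CN^{1-c}$.

Couple the $J$ columns independently. The centered average of $(y-\tilde y)\hat f(y)$ has mean square at most $CN^{1-c}/J$. Up to such errors, $v-\mu_f$ equals
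$$J^{-1}\sum_l\hat f(y^l)\,\tilde y^l.$$
Given the weights $\hat f(y^l)$, this vector has iid coordinates. By the Berry–Esseen theorem and Rosenthal's inequality, each coordinate multiplied by $\sqrt J$ is within $W_2$-distance $CN^{-c}$ of a centered Gaussian with variance $J^{-1}\sum_l\hat f(y^l)^2$. This variance is $\mathrm Ef^2+O(N^{-1/3})$ w.o.p. Coupling coordinate by coordinate completes the proof. ∎

We apply Lemma 8 conditionally on the main block and all earlier batches. The conditional law of $g$ is always standard Gaussian, so $g$ is independent of the main block.

Repeat the averaging on a large constant number of disjoint batches, of total size at most $\eta N$. By (22) and Markov's inequality, with probability $1-O(N^{-10})$ at least one of them gives
$$\big\|v/m-e_n-\sqrt{\nu/N}\,g\big\|\le N^{-c},\qquad\nu=\frac{N\,\mathrm Ef^2}{Jm^2}\in[\nu_0,\nu_1], \tag{23}$$
where $\nu_0,\nu_1$ are positive constants.

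### E. Algorithm summary

Set $\tau_0^2=(\gamma'+\nu_1)/(1-\gamma')$. The algorithm is listed in Table I. Any branch in which a step is undefined is discarded.

**Table I. The algorithm.**

| Step | Operation |
|---|---|
| (S1) | For every set $\mathcal D$ of at most $q$ main-block columns, form $G$. |
| (S2) | For every $q$-tuple of columns in the first batch, form the detector (18). |
| (S3) | Apply (19) a constant number of times, then apply (21) $O(\log N)$ times. |
| (S4) | Form the averages $v$ of Sec. IV-D. |
| (S5) | For each $v$, and all $m\in[c,C]$ and $\nu\in[\nu_0,\nu_1]$ on grids of mesh $1/N$, run (8)–(9) on the main block with $u=v/m$. |
| (S6) | Keep the outputs that pass the test of Lemma 4, one from each proportionality class. Use them as the rows of $\hat X$. |
| (S7) | Solve for $\hat A$ on the main block, and return $(\hat A,\hat A^{-1}Y)$. |

*Proof of Theorem 1.* There are $O(N^{2q+2})$ branches, each of polynomial cost. The data enter only through their row space, linear combinations of columns, the form $y^\top Gy'$, and the programs (7). Hence the candidate rows do not depend on $A$.

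By Lemmas 5–8, for each $n$ some branch satisfies (23) with probability $1-O(N^{-10})$. Rounding $m$ and $\nu$ to the grids then gives (10).

Condition (4) holds for the main block because $\gamma'<1-\rho^*$. The failure probability in Proposition 2 permits a union bound over all rows, repetitions, and grid values of $\nu$. Thus, with probability $1-o(1)$, every row of the main block appears among the outputs. By Lemma 4, step (S6) keeps exactly these rows. They are linearly independent, so (S7) recovers $(A,X)$. ∎

## V. Evaluating the Threshold

We now prove Theorem 2. It is convenient to allow a general variance $V$, in which case
$$\phi(\tau)=\frac{\mathcal E(\tau)/\tau^2}{1-\mathcal E(\tau)/V}.$$
Rescaling the prior does not change $\rho^*$. Linear estimation is strictly suboptimal for a non-Gaussian prior, so $\phi<1$ everywhere. Also,
$$\mathcal E(\tau)\le\rho\tau^2(1-\rho\tau^2/V)\quad\Longrightarrow\quad\phi(\tau)\le\rho. \tag{24}$$

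### A. General heavy-tailed priors

Suppose that $V\asymp\theta$ and $\Pr\{|\mathsf x|>t\}\asymp\theta t^{-\alpha}$ for $t\ge1$, where $\theta\le1$. Put $\ell=\log(2/\theta)$ and $u=\tau\sqrt\ell$.

For $u\ge1$, take $B=Cu\sqrt{\log(2+u)}$ and $\mathsf r=\mathsf x+\tau\mathsf g$. Then $\Pr\{\mathsf r>B\}\le C\theta B^{-\alpha}$. By symmetry,
$$\mathrm E[\mathsf x;\mathsf r>B]\ge c\,\mathrm E[|\mathsf x|;|\mathsf x|\ge B]\ge c\theta B^{1-\alpha}.$$
The Cauchy–Schwarz inequality gives
$$V-\mathcal E(\tau)=\mathrm E\big(\mathrm E[\mathsf x\mid\mathsf r]^2\big)\ge c\theta B^{2-\alpha}.$$
Using $\mathcal E\le V$ for $u\ge1$, and monotonicity of $\mathcal E$ for $u\le1$, we get
$$\phi(\tau)\le C\theta\ell\,u^{\alpha-4}\log(2+u)\quad(u\ge1),\qquad\phi(\tau)\le C\,\mathcal E(\tau)/\tau^2\quad(u\le1). \tag{25}$$

Thus $\phi(\tau)\to0$ as $\tau\to\infty$. Continuity, the bound $\phi<1$, and (F5) prove (a).

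For (c), take $\theta=\rho$. Soft thresholding at $\tau\sqrt{2\ell}$ gives $\mathcal E(\tau)\le C\rho\ell\tau^2$, and (25) gives $\rho^*\le C\rho\ell$.

### B. Priors that attain the counting bound

*Arbitrary $\rho$.* Let the nonzero coefficients be $\pm2^{\mathsf j}+\Delta\mathsf u$, with independent ingredients. The sign is uniform, $\mathsf u$ is uniform on $[-1,1]$, and
$$\Pr\{\mathsf j=j\}\propto\min(1,2^{-\alpha j})\qquad\text{for integers } j\ge-D.$$
We choose $D$ large and then $\Delta$ small. Bound (25) applies with $\theta=1/D$.

First let $\tau\ge D\Delta$, and put $\lambda=2\sqrt{\log D}$. Estimate $\mathsf x$ by the point nearest to $\mathsf r$ in the set $\{0\}\cup\{\pm2^j:2^j\ge8\lambda\tau\}$. There are two cases.

- If $\mathsf x\ne0$ and $\tau/D<2^{\mathsf j}<8\lambda\tau$, the conditional risk is at most $C\lambda^2\tau^2$. This case has probability at most $C(\log D)/D$.
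- Otherwise $\mathsf x$ is within $2\tau/D$ of the set, and that point is selected whenever $|\mathsf g|\le\lambda$. The conditional risk is at most $C\tau^2/D$.

By (25), $\phi(\tau)\le C(\log D)^2/D\le\rho$ for large $D$.

Now let $\tau\le D\Delta$. Decode the nearest of the centers $0$ and $\pm2^j$, $j\ge-D$. If it is nonzero, estimate the offset linearly. With $v=\Delta^2/3$, this gives
$$\mathcal E(\tau)\le\rho\tau^2\Big(1-\frac{\tau^2}{v+\tau^2}\Big)+C_De^{-c_D/\tau^2}.$$
Since $v+\tau^2\le2D^2\Delta^2$, the condition in (24) holds for small $\Delta$. Hence $\rho^*=\rho$.

*Bernoulli-Pareto priors.* Let the nonzero magnitudes have tail $t^{-\alpha}$ for $t\ge1$, and let $\rho\in[1/2,1]$. Estimate $\mathsf x$ by the point of the support nearest to $\mathsf r$. The error is always at most $2|\tau\mathsf g|$. When $|\tau\mathsf g|<1/2$, it is zero for $\mathsf x=0$ and at most $|\tau\mathsf g|$ otherwise.

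For small $\tau$, the event $\{1\le\mathsf x\le1+\tau,\ -3\le\mathsf g\le-2\}$ has probability at least $c\tau$. On it, the error is at most $\tau$ although $|\tau\mathsf g|\ge2\tau$. Thus $\mathcal E(\tau)\le\rho\tau^2(1-c\tau)$, and (24) gives $\phi(\tau)\le\rho$ for $\tau\le\tau_-$.

By (25), $\phi(\tau)\le1/2$ for $\tau\ge\tau_+$. Neither $\tau_-$ nor $\tau_+$ depends on $\rho$. On the compact set $[\tau_-,\tau_+]\times[1/2,1]$, the function $\phi$ is continuous in $(\tau,\rho)$ and below one, so it is at most some $\rho_0\in[1/2,1)$. Therefore $\rho^*=\rho$ for $\rho\ge\rho_0$. This proves (b).

### C. Priors with a finite fourth moment

Take $V=1$ and fix $a>0$. Write $\mathsf x=\mathsf x'+\mathsf x''$, where $\mathsf x'=\mathsf x1\{|\mathsf x|\le a\tau\}$. As $\tau\to\infty$, the finite fourth moment gives $\mathrm E\,\mathsf x''^2=o(\tau^{-2})$.

By Jensen's inequality, the density of $\mathsf r$ is at least $e^{-1/(2\tau^2)}$ times that of $\tau\mathsf g$. For independent copies $\mathsf x_1',\mathsf x_2'$ of $\mathsf x'$, it follows by symmetry that
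$$\mathrm E\big(\mathrm E[\mathsf x'\mid\mathsf r]^2\big)\le e^{1/(2\tau^2)}\,\mathrm E\big[\mathsf x_1'\mathsf x_2'\sinh(\mathsf x_1'\mathsf x_2'/\tau^2)\big]\le(1+o(1))\,\tau^{-2}\cosh(a^2).$$
Since $a$ is arbitrary, $1-\mathcal E(\tau)\le(1+o(1))\tau^{-2}$. Hence $\phi(\tau)\to1$, which proves (d). ∎

## VI. Conclusion

For sparse symmetric priors with tail index between 2 and 4, every invertible dictionary can be recovered exactly in polynomial time from noiseless data when $\gamma<1-\rho^*$. At every sparsity rate, some of these priors have $\rho^*=\rho$, so that there is no gap between the computational and information-theoretic thresholds. For light-tailed priors, the same iteration gives exact recovery under the condition of Theorem 3, given a noisy copy of the dictionary.

Several questions remain. We prove no computational lower bound when $\rho^*>\rho$, and processing the rows jointly might lower the threshold. Theorem 1 says nothing about the Bernoulli-Gaussian prior, for which $\rho^*=1$. The enumeration in (S1)–(S2) makes the polynomial exponent large. Noisy observations and overcomplete dictionaries are not covered.

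## References

[1] J. T. Parker, P. Schniter, and V. Cevher, "Bilinear generalized approximate message passing," arXiv:1310.2632, 2013.

[2] A. Sakata and Y. Kabashima, "Sample complexity of Bayesian optimal dictionary learning," *ISIT*, 2013.

[3] F. Krzakala, M. Mézard, and L. Zdeborová, "Phase diagram and approximate message passing for blind calibration and dictionary learning," *ISIT*, 2013.

[4] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, and L. Zdeborová, "Phase transitions and sample complexity in Bayes-optimal matrix factorization," *IEEE Trans. Inf. Theory*, 2016.

[5] A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," *J. Stat. Mech.*, 2022.

[6] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

[7] K. Luh and V. Vu, "Dictionary learning with few samples and matrix concentration," *IEEE Trans. Inf. Theory*, 2016; R. Adamczak, *J. Mach. Learn. Res.*, 2016; J. Błasiok and J. Nelson, *ICALP*, 2016.

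[8] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere," *IEEE Trans. Inf. Theory*, 2017; A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," arXiv:2210.10855.

[9] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

[10] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[11] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," *COLT*, 2022.

[12] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228.

[13] J. Anderson, N. Goyal, A. Nandi, and L. Rademacher, "Heavy-tailed independent component analysis," *FOCS*, 2015.

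[14] R. Gribonval, V. Cevher, and M. E. Davies, "Compressible distributions for high-dimensional statistics," *IEEE Trans. Inf. Theory*, 2012.

[15] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017; S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019; K. Takeuchi, *IEEE Trans. Inf. Theory*, 2020.

[16] Q. Han, "Entrywise dynamics and universality of general first order methods," arXiv:2406.19061.

[17] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[18] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," *COLT*, 2014; A. Agarwal, A. Anandkumar, and P. Netrapalli, arXiv:1309.1952.

[19] A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Netw.*, 1999.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

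[21] K. Tikhomirov, "The smallest singular value of random rectangular matrices with no moment assumptions on entries," *Israel J. Math.*, 2016.

[22] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[23] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[24] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, 2011.
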